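# MIN-SUM CONFLUENT EVACUATION IN TREE DYNAMIC NETWORKS: HARDNESS AND AN EFFICIENT APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the complexity of minimizing the total evacuation time in a tree dynamic network, where flows are continuous and confluent and the $k$ sinks are either given or chosen among the vertices. The problem is strongly NP-hard, even on trees of diameter four with unit capacities. For arbitrary capacities and arbitrary $k$, we give a $(1+\varepsilon)$-approximation algorithm whose running time is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a fixed polynomial in the input length. Under the Gap Exponential Time Hypothesis, the exponent cannot be reduced to $o(1/\varepsilon)$. These results also hold for the sum of the $p$-th powers of the arrival times, for every fixed integer $p\ge 1$, and the algorithm extends to networks of bounded treewidth.

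**Keywords:** Combinatorial optimization, approximation scheme, tree partitioning, evacuation problem, dynamic flow, sink location

## 1. Introduction

We study how to divide a tree network among $k$ sinks so that the average time to reach safety is minimum. In a dynamic network, each arc has a capacity and a transit time, and each vertex has a supply of evacuees. As in most work on sink location, supplies are continuous quantities and flows are *confluent*:

(\*) everything that leaves a vertex leaves along the same arc.

On a tree, the routes of such a flow are described by a partition into subtrees with one sink each.

For given sinks, Mamada, Uno, Makino and Fujishige [15] showed how to minimize the largest cost of a part in polynomial time, for any monotone cost function. In particular, they minimized the arrival time of the last evacuee. Chen and Golin [5] later minimized this time when the sinks are also to be chosen. Mamada et al. further proved that minimizing the *sum* of monotone costs is NP-hard. However, their cost function has an arbitrary graph built into it. The proof therefore does not apply to the min-sum cost that arises in evacuation, namely the total arrival time of all evacuees.

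Minimizing this cost is known as the *minsum $k$-sink problem*. On paths it is solvable in polynomial time [2, 11], and even in almost linear time [12]. Benkoczi et al. [2] left networks more general than paths as an open problem; see also the recent account in [16]. For general networks, Islam et al. [13] proved logarithmic hardness of approximation in a discrete-time model. To our knowledge, neither a hardness result nor an approximation scheme was known for trees.

We prove the following results, both for given sinks and for sinks chosen among the vertices. Here $L$ is the length of the input.

1. On networks of treewidth $w\ge1$, the total evacuation time can be approximated within a factor $1+\varepsilon$ in $2^{O(w\varepsilon^{-1}\log^2(1/\varepsilon))}L^{O(w)}$ time.
2. On trees of diameter four with unit capacities, the problem is strongly NP-hard. Under the Gap Exponential Time Hypothesis (Gap-ETH), it has no $(1+\varepsilon)$-approximation in $2^{o(1/\varepsilon)}L^{O(1)}$ time.
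3. On trees with unit capacities, it has no exact algorithm running in $F(k)L^{o(k)}$ time for any computable $F$, unless the Exponential Time Hypothesis (ETH) fails.

All three results extend to the sum of the $p$-th powers of the arrival times, for each fixed integer $p\ge1$. Thus the tractability found in [15] for $p=\infty$ is lost for every such $p$. The algorithm also handles any nondecreasing loss function of the arrival time, if time may be stretched by a factor $1+\varepsilon$.

The main obstacle is that the min-sum problem has no single deadline. Supplies reach an arc on many different time scales, and different bottlenecks are congested on different scales. Recording the load on every scale makes a dynamic program too large. We show that each arc needs attention only within one window of the form $[\varepsilon^2\theta,\theta/\varepsilon)$. After the window, its capacity constraint follows from a bound on the total supply behind it. Flow before the window can be postponed, and the errors caused by nested bottlenecks do not accumulate (Lemma 3.2).

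Several of our tools are borrowed. Geometric time slots and postponed release dates come from scheduling [1], and geometric slots were applied to dynamic flows in [9]. Successive augmentation for earliest arrivals is classical [18]. Capacities that increase towards the sink were exploited for static confluent flows in [20], and such flows were studied under bounded treewidth in [8]. Rounded addition along a shallow tree decomposition follows Lampis [14].

Section 2 defines the problem, and Section 3 analyzes flows along fixed routes. Section 4 gives the approximation scheme, Section 5 proves the lower bounds, and Section 6 lists some remaining questions.

## 2. Min-sum Evacuation Problem

Let $\mathcal N=(G=(V,A),u,\tau,b)$ be a dynamic network. Here $G$ is a directed graph on $n\ge2$ vertices without loops or parallel arcs. The capacities $u$ are positive, and the transit times $\tau$ and supplies $b$ are nonnegative. All data are rational, and some supply is positive. We write $b(X)=\sum_{v\in X}b_v$. Treewidth refers to the underlying undirected graph. In a *tree network*, this graph is a tree and each edge is present in both directions.

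We are also given an integer $k\le n$ and sets $S^-\subseteq S^+\subseteq V$. A *plan* consists of

- a sink set $S$ with $S^-\subseteq S\subseteq S^+$ and $|S|\le k$, and
- an arc $(v,\pi(v))\in A$ for each $v\in U=V\setminus S$, such that these arcs lead from every vertex to $S$.

We assume that a plan exists. The case $S^-=S^+$ is that of *given sinks*, and the case $S^-=\emptyset$, $S^+=V$ is that of *free sinks*.

For a plan and $v\in U$, let $u_v$ and $\tau_v$ be the capacity and transit time of $(v,\pi(v))$. Let $d_v$ be the transit time of the whole route from $v$ to its sink. Let $P_v$ be the set of non-sinks on this route, and let $V_v$ be the set of vertices whose routes contain $v$. Both sets include $v$.

A *flow* for the plan specifies measurable rates $f_v:\mathbf R_+\to[0,u_v]$ at which supply enters the arcs $(v,\pi(v))$. Let $F_v(t)$ be the amount that has entered this arc by time $t-d_v$, so that $F_v(t)=0$ for $t\le d_v$. Waiting at vertices is allowed, and flow conservation reads

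$$F_v(t)\le b_v+\sum_{v':\,\pi(v')=v}F_{v'}(t).\tag{2.1}$$

The amount that has not reached a sink by time $t$ is

$$R_f(t)=b(U)-\sum_{v:\,\pi(v)\in S}F_v(t),$$

and we require $R_f(t)=0$ for all large $t$.

A *loss function* is a nondecreasing function $\varphi:\mathbf R_+\to\mathbf R_+$ with $\varphi(0)=0$. The cost of $f$ is

$$C_\varphi(f)=\int_0^\infty\varphi(t)\,\bigl(-R_f'(t)\bigr)\,dt .$$

The *min-sum evacuation problem* asks for a plan and a flow of minimum cost. We denote the infimum by $\mathrm{OPT}_\varphi$. The choice $\varphi(t)=t$ gives the total evacuation time. On a tree with given sinks, the problem is a special case of the min-sum tree partitioning problem of [15].

For general $\varphi$, evaluations of $\varphi$ and arithmetic on its values are counted at unit cost. For $\varphi(t)=t^p$ with a fixed integer $p$, our time bounds hold in the bit model.

## 3. Evacuation under a Fixed Plan

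In this section we fix a plan. For $X\subseteq U$, let $\rho(X)$ be the minimum total capacity of a set of plan arcs that meets the route of every vertex in $X$. The function $\rho$ is monotone and subadditive.

**Lemma 3.1** *Let $X\subseteq U$ and $X_t=\{v\in X\mid d_v\le t\}$. Every flow $f$ satisfies, for all $T\ge0$,*

$$R_f(T)\ge b(X)-\int_0^T\rho(X_t)\,dt .$$

**Proof.** For $Y\subseteq U$, put $\rho_v(Y)=u_v$ if $v\in Y$, and otherwise put

$$\rho_v(Y)=\min\Bigl\{u_v,\sum_{\pi(v')=v}\rho_{v'}(Y)\Bigr\}.$$

Then $\rho(Y)=\sum_{\pi(v)\in S}\rho_v(Y)$. It therefore suffices to prove, by induction from the leaves, that for all $T\ge 0$,

$$F_v(T)\le b(V_v\setminus X)+\int_0^T\rho_v(X_t)\,dt.\tag{3.1}$$

Let $t^*$ be the infimum of the times $t\in[0,T]$ with $\rho_v(X_t)=u_v$, or let $t^*=T$ if there are none. We first check (3.1) at time $t^*$. If $v\in X$, then $t^*\le d_v$ and $F_v(t^*)=0$. If $v\notin X$, then $\rho_v(X_t)=\sum_{\pi(v')=v}\rho_{v'}(X_t)$ for $t<t^*$, and we apply (2.1) and the induction hypothesis.

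Between $t^*$ and $T$, the right side of (3.1) grows at rate $u_v$, while the left side grows at rate at most $u_v$. □

In the rest of this section and in Section 4, let $1/\varepsilon$ be an integer with $1/\varepsilon\ge16$. Put $q=1+\varepsilon$. We call the numbers $t_j=q^j$ $(j\in\mathbf Z)$ *grid points*. *Slot* $j$ is the interval $[t_j,t_{j+1})$, which has length $\varepsilon t_j$.

A *schedule* is a finitely supported family of numbers $x_{vj}\ge0$ $(v\in U,\ j\in\mathbf Z)$ such that $\sum_jx_{vj}=b_v$, and $x_{vj}=0$ whenever $t_j<d_v$. Write $x_j(X)=\sum_{v\in X}x_{vj}$. The schedule has *congestion* $\kappa\ge1$ if

$$x_j(V_v)\le\kappa\,\varepsilon t_ju_v\qquad(v\in U,\ j\in\mathbf Z).$$

Such a schedule defines a flow. Send $x_{vj}$ from $v$ at a constant rate, without waiting on the way, so that it arrives during $[\kappa t_j,\kappa t_{j+1})$. The displayed inequalities are exactly the capacity constraints of this flow. We define the *value* of the schedule by

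$$\mathrm{val}(x)=\sum_{v,j}\varphi(t_{j-3})\,x_{vj}.$$

The time scale of a vertex $v\in U$ is

$$\Theta_v=\max_{z\in P_v}\frac{b(V_z)}{u_z}.$$

The next lemma shows that we lose little by forbidding the supply of each vertex $v$ to arrive before time about $\varepsilon^2\Theta_v$.

**Lemma 3.2** *For each $v\in U$ with $b_v>0$, let $r_v$ be a grid point with*

$$d_v\le r_v\le q^2\max\{d_v,\varepsilon^2\Theta_v\}.$$

*There is a schedule $x$ of congestion $1$, with $x_{vj}=0$ for $t_j<r_v$, such that every flow $f$ for the plan satisfies*

$$\sum_{j\ge J}x_j(U)\le\frac{R_f(t_{J-3})}{1-\varepsilon}\qquad(J\in\mathbf Z).\tag{3.2}$$

*Moreover, $\mathrm{val}(x)\le C_\varphi(f)/(1-\varepsilon)$.*

**Proof.** We may assume $b(U)>0$. We build a static network. For each slot $j$, take a copy of the plan in which the arc leaving $v$ has capacity $\varepsilon t_ju_v$. Identify all copies of sinks with one terminal. For each $v\in U$ with $b_v>0$, add a source of supply $b_v$, joined by uncapacitated arcs to the copies of $v$ with $t_j\ge r_v$.

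Add the copies in increasing order of $j$, starting at the smallest $r_v$. After each addition, augment to a maximum flow. An augmenting path never leaves the terminal, so the amounts delivered in earlier copies never decrease. Since the slot lengths are unbounded, all supply is eventually delivered. This gives a schedule $x$ of congestion $1$.

Fix $J$, and apply the max-flow min-cut theorem to the copies $j<J$. The sources on the source side of a minimum cut form a set $X$ with

$$\sum_{j\ge J}x_j(U)\le b(X)-\int_0^{t_J}\rho(\{v\in X\mid r_v\le t\})\,dt.\tag{3.3}$$

Put $T=t_{J-3}$, and define

$$H=\{v\in U\mid\Theta_v>T/\varepsilon\},\qquad Q=\int_0^T\rho(\{v\in X\setminus H\mid d_v\le t\})\,dt .$$

Every $v\in X\setminus H$ satisfies $r_v\le q^2(d_v+\varepsilon T)$. The substitution $t\mapsto q^2(t+\varepsilon T)$ maps $[0,T]$ into $[0,t_J]$. Hence the integral in (3.3) is at least $q^2Q$, and so at least $Q$.

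The set $H$ is the union of the sets $V_z$ with $Tu_z<\varepsilon b(V_z)$. The maximal ones among these sets are disjoint, and their arcs $(z,\pi(z))$ meet all routes from $H$. Thus $T\rho(H)\le\varepsilon b(H)$. Applying Lemma 3.1 to $H$ and to $X\cup H$, and using the subadditivity of $\rho$, we obtain

$$R_f(T)\ge(1-\varepsilon)\,b(H),\qquad R_f(T)\ge b(X)-Q-\varepsilon b(H).$$

It follows that

$$\sum_{j\ge J}x_j(U)\le b(X)-Q\le R_f(T)+\varepsilon b(H)\le \frac{R_f(T)}{1-\varepsilon},$$

which is (3.2).

Finally, fix $\lambda\ge0$. Apply (3.2) to the first used slot $J$ with $\varphi(t_{J-3})>\lambda$, if there is one. It shows that the amount scheduled in slots with $\varphi(t_{j-3})>\lambda$ is at most $1/(1-\varepsilon)$ times the amount that $f$ delivers at times $t$ with $\varphi(t)>\lambda$. Integration over $\lambda$ gives the bound on $\mathrm{val}(x)$. □

## 4. Approximation Scheme

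Let $G$ have treewidth at most $w$, where $w\ge1$. By [3, 4], we can compute in $2^{O(w)}n^{O(1)}$ time a rooted binary tree decomposition with bags $B_\nu$ of size $O(w)$, with $N=n^{O(1)}$ nodes, and with at most $h=O(\log n)$ nodes on each root-to-leaf path. Recall that every arc has both ends in some bag, and that the nodes whose bags meet a connected vertex set form a subtree.

Put

$$K=1+\lfloor\log_q(n/\varepsilon)\rfloor,\qquad \delta=\frac{\varepsilon}{2(h+1)(K+1)},\qquad \eta=\frac{\varepsilon^4}{n(N+2)},\qquad \sigma=(1+\delta)^{h+1}.$$

Then $(1+\delta)\sigma^K\le e^{\varepsilon/2}\le q$.

Consider two grid points $c$ and $\theta$, which will represent a capacity and a time scale. The *window* of $\theta$ is

$$I(\theta)=\{j\mid\varepsilon^2\theta\le t_j<\theta/\varepsilon\}.$$

Let $\Gamma=\{0\}\cup\{\eta c\theta(1+\delta)^i\mid i=0,1,\dots\}$. For $y\ge0$, let $[y]$ be the largest element of $\Gamma$ not exceeding $y$, and let $y^+=(1+\delta)y+\eta c\theta$. Then

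$$[y]\le y\le[y]^+.\tag{4.1}$$

A *profile* for $(c,\theta)$ is a vector indexed by $\{*\}\cup I(\theta)$ with entries in $\Gamma\cap[0,2c\theta]$. Entry $*$ will represent a total supply, and entry $j$ the amount in slot $j$. The operations $[\cdot]$ and $(\cdot)^+$ always use the pair $(c,\theta)$ of the profile concerned.

We describe plans by labels on the vertices. A vertex $v$ may be labeled as a sink, in which case we put $\ell_v=\hat d_v=0$. Otherwise its label consists of

- an arc $(v,\pi(v))$ and a depth $\ell_v\in\{1,\dots,n\}$;
- a distance $\hat d_v$, which is $0$ or an integer power of $1+\varepsilon/(2n)$ in $[\tau_{\min},2n\tau_{\max}]$;
- a *tag* $(z,c,\theta,Y)$, where $z\in V$, the numbers $c\in[u_{\min},qu_{\max}]$ and $\theta\in[b_{\min}/u_{\max},\,qb(V)/u_{\min}]$ are grid points, and $Y$ is a profile for $(c,\theta)$;
- a further profile $y_v$ for $(c,\theta)$.

The minima here are taken over positive values. If all transit times are zero, only $\hat d_v=0$ is allowed.

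A *labeling* assigns labels so that (a) holds, and (b)–(d) hold for every non-sink $v$ with tag $(z,c,\theta,Y)$.

(a) The set $S$ of sinks satisfies $S^-\subseteq S\subseteq S^+$ and $|S|\le k$.

(b) We have $\ell_v>\ell_{\pi(v)}$, $\ \hat d_v\ge\tau_v+\hat d_{\pi(v)}$, and $c\le qu_v$.

(c) If $z\ne v$, then $\pi(v)$ is a non-sink with the same tag. If $z=v$, then $\pi(v)$ is a sink or has a tag $(z',c',\theta',Y')$ with $c'>c$ and $\theta'\le\theta$.

(d) We have $b_v\le y_v(*)^+$, $\ Y(*)\le c\theta$, and $Y(j)\le\varepsilon t_jc$ for $j\in I(\theta)$.

By (a) and (b), a labeling defines a plan with $d_v\le\hat d_v$.

The *value* of a non-sink $v$ is the minimum of $\sum_j\varphi(t_{j-3})x_{vj}$ subject to

$$\begin{aligned}&\textstyle\sum_jx_{vj}=b_v,\qquad 0\le x_{vj}\le\varepsilon t_jc\quad(j\in\mathbf Z),\\ &x_{vj}=0\quad(t_j<\max\{\hat d_v,\varepsilon^2\theta\}),\qquad x_{vj}\le y_v(j)^+\quad(j\in I(\theta)).\end{aligned}\tag{4.2}$$

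The minimum is attained by filling the earliest permitted slots first. Since $b_v\le3c\theta$, this uses at most three slots after the window. Sinks have value $0$, and the value of a labeling is the sum of the values of its vertices.

A *zone* $Z$ is the set of all vertices with a common tag $(z,c_Z,\theta_Z,Y_Z)$. By (b) and (c), the route from any vertex of $Z$ stays in $Z$ until it reaches $z$. Thus $Z$ is connected, and we call $z$ its *root*. Write $Z'\to Z$ if the arc leaving the root of $Z'$ enters $Z$. For $i\in\{*\}\cup I(\theta_Z)$, define

$$\Sigma_Z(i)=\sum_{v\in Z}y_v(i)+\sum_{Z'\to Z}Y_{Z'}(i),$$

where missing entries are read as $0$. A labeling is *strict* if $\Sigma_Z(i)\le Y_Z(i)^+$ for all $Z$ and $i$. It is *relaxed* if, for all $Z$ and $i$,

$$\Sigma_Z(i)\le\sigma\bigl(Y_Z(i)+(N+1)\,\eta c_Z\theta_Z\bigr).\tag{4.3}$$

We first show that every flow gives a strict labeling of almost the same cost.

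**Lemma 4.1** *For every plan and every flow $f$ for it, there is a strict labeling of value at most $C_\varphi(f)/(1-\varepsilon)$.*

**Proof.** Use the sinks and arcs of the plan, and let $\ell_v=|P_v|$. Working outward from the sinks, let $\hat d_v$ be the smallest permitted distance that is at least $\tau_v+\hat d_{\pi(v)}$. Then $\hat d_v\le(1+\varepsilon/(2n))^nd_v\le qd_v$.

Let $c_v$ and $\theta_v$ be obtained by rounding up, to grid points, the respective numbers

$$\min_{z\in P_v}u_z\qquad\text{and}\qquad\max\Bigl\{\frac{b_{\min}}{u_{\max}},\ \max_{z\in P_v}\frac{b(V_z)}{c_z}\Bigr\}.$$

Along a route, $c_v$ is nondecreasing and $\theta_v$ is nonincreasing. As the root for $v$, take the last vertex $z$ of $P_v$ with $c_z=c_v$. Since $b(V_v)$ is nondecreasing along a route, we also have $\theta_z=\theta_v$.

Suppose that $b_v>0$. Then $b_{\min}/u_{\max}\le\Theta_v$. For $z\in P_v$, a vertex $z'\in P_z$ with smallest $u_{z'}$ satisfies

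$$b(V_z)/c_z\le b(V_{z'})/u_{z'}\le\Theta_v.$$

Hence $\theta_v\le q\Theta_v$. We may therefore apply Lemma 3.2, taking for $r_v$ the smallest grid point that is at least $\max\{\hat d_v,\varepsilon^2\theta_v\}$. Let $x$ be the resulting schedule. It has congestion $1$, so the narrowest arc on the route of $v$ gives $x_j(V_v)\le\varepsilon t_jc_v$.

For a vertex $v$ in a zone $Z$ with root $z$, set

$$y_v(*)=[b_v],\qquad y_v(j)=[x_{vj}],\qquad Y_Z(*)=[b(V_z)],\qquad Y_Z(j)=[x_j(V_z)].$$

Conditions (a)–(d) hold, and $x$ satisfies (4.2). The value of the labeling is therefore at most $\mathrm{val}(x)$.

Finally, $V_z$ is the disjoint union of $Z$ and the sets $V_{z'}$, where $z'$ ranges over the roots of the zones $Z'\to Z$. Hence $\Sigma_Z(*)\le b(V_z)$ and $\Sigma_Z(j)\le x_j(V_z)$. By (4.1), the labeling is strict. □

The converse needs more care, because a route may cross many zones and (4.3) loses a factor $\sigma$ in each of them. The proof shows that only the last $K$ zones before an arc matter.

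**Lemma 4.2** *For a relaxed labeling, any $x$ that satisfies (4.2) at every non-sink is a schedule of congestion $q^4$.*

**Proof.** Fix a zone $Z$ with root $z$ and a slot $j$, and put $\Lambda=\varepsilon t_jc_Z$. We prove that

$$x_j(V_z)\le q^3\Lambda.\tag{4.4}$$

This suffices, since every $v\in Z$ has $V_v\subseteq V_z$ and $c_Z\le qu_v$.

The set $V_z$ is a union of zones, which form an in-tree rooted at $Z$. Towards $Z$, the capacities $c_{Z'}$ strictly increase and the scales $\theta_{Z'}$ do not increase. By (4.2), zones with $\varepsilon^2\theta_{Z'}>t_j$ contribute nothing to $x_j(V_z)$. Also by (4.2), zones with $c_{Z'}<\varepsilon c_Z/n$ contribute at most $\varepsilon\Lambda/n$ per vertex, and so at most $\varepsilon\Lambda$ in total.

Let $\mathcal Z$ be the family of the remaining zones in $V_z$, and let $W$ be their union. We may assume $\mathcal Z\ne\emptyset$. By the monotonicity just noted, $\mathcal Z$ is a subtree containing $Z$. The capacities on any path towards $Z$ in this subtree are distinct grid points in $[\varepsilon c_Z/n,c_Z]$. Hence each $Z'\in\mathcal Z$ is at distance $a(Z')\le K-1$ from $Z$. Moreover, $c_{Z'}\theta_{Z'}\le c_Zt_j/\varepsilon^2=\Lambda/\varepsilon^3$, so that

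$$\eta c_{Z'}\theta_{Z'}\le\mu,\qquad\text{where }\ \mu=\frac{\varepsilon\Lambda}{n(N+2)}.$$

We now choose one coordinate $i$.

- If $t_j<\theta_Z/\varepsilon$, let $i=j$. Then $j\in I(\theta_{Z'})$ for every $Z'\in\mathcal Z$.
- Otherwise, let $i=*$. Then $c_Z\theta_Z\le\Lambda$.

In both cases, (d) and (4.2) give

$$Y_Z(i)\le\Lambda,\qquad x_{vj}\le(1+\delta)\,y_v(i)+\mu\quad(v\in W).$$

For each $Z'\in\mathcal Z$, take inequality (4.3) in coordinate $i$, drop the terms of zones outside $\mathcal Z$, and multiply by $\sigma^{-a(Z')-1}$. When these inequalities are added, all terms $Y_{Z'}(i)$ with $Z'\neq Z$ cancel. We obtain

$$\sigma^{-K}\sum_{v\in W}y_v(i)\le\Lambda+n(N+1)\mu .$$

Consequently,

$$x_j(W)\le(1+\delta)\sigma^K\bigl(\Lambda+n(N+1)\mu\bigr)+n\mu\le q\bigl(\Lambda+n(N+2)\mu\bigr)=q^2\Lambda .$$

Since $q^2+\varepsilon\le q^3$, this proves (4.4). □

It remains to search over labelings. Assign each vertex to one node whose bag contains it, and each arc to one node whose bag contains both ends. We *place* the term $y_v$ of $\Sigma_Z$ at the node of $v$. We place the term $Y_{Z'}$ at the node of the arc leaving the root of $Z'$. In both cases the bag meets $Z$, and the term can be read from the labels in the bag.

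A *state* at a node $\nu$ consists of labels for the vertices of $B_\nu$, a count of sinks, and one accumulated profile for each tag occurring in $B_\nu$.

**Algorithm MINSUM**

**Step 1:** Process the nodes $\nu$ from the leaves to the root. **For each** choice of labels on $B_\nu$ and of one stored state at each child, agreeing on common vertices, **do**:

- **(1-1)** Discard the choice if a label violates (d) or the requirement $S^-\subseteq S\subseteq S^+$. Also discard it if (b) or (c) fails for some $v$ with $v,\pi(v)\in B_\nu$.
- **(1-2)** Obtain the count and the value by adding those of the children to those of the vertices assigned to $\nu$.
- **(1-3)** For each tag $(z,c,\theta,Y)$ in $B_\nu$, add the children's accumulated profiles for this tag, where present, to its terms placed at $\nu$. Apply $[\cdot]$ to every entry. Discard the choice if some entry $i$ exceeds $Y(i)^+$.
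- **(1-4)** If the count is at most $k$, store the resulting state. For each state, keep a choice of minimum value.

**Step 2:** Trace back from a state of minimum value at the root, and output the labeling. □

**Lemma 4.3** *Algorithm MINSUM outputs a relaxed labeling whose value is at most that of every strict labeling. It runs in $2^{O(w\varepsilon^{-1}\log^2(1/\varepsilon))}L^{O(w)}$ time.*

**Proof.** Every labeling determines its counts and accumulated profiles through (1-2) and (1-3). The computation above a node depends only on the state at that node. Hence the algorithm minimizes the value over all labelings that are never discarded. Rounding only decreases entries, so a strict labeling is never discarded.

Now consider a zone $Z$ of the output. Since $Z$ is connected, the nodes whose bags meet $Z$ form a subtree. The top node of this subtree has collected every term of $\Sigma_Z$ exactly once. Let $\widetilde\Sigma(i)$ be the entry stored there. It results from at most $N$ roundings, nested to depth at most $h$. Induction on the subtree, using (4.1), gives

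$$\Sigma_Z(i)\le(1+\delta)^h\bigl(\widetilde\Sigma(i)+N\eta c_Z\theta_Z\bigr).$$

Together with $\widetilde\Sigma(i)\le Y_Z(i)^+$, this implies (4.3).

For the running time, note that every stored entry is at most $Y(i)^+\le2c\theta$, so the accumulated vectors are indeed profiles. A profile has at most $D=O(\varepsilon^{-1}\log(1/\varepsilon))$ entries. Each entry takes $O(\delta^{-1}\log(1/\eta))=(\varepsilon^{-1}\log n)^{O(1)}$ values.

If $\log n\le D^2$, then $(\log n)^D\le D^{2D}$. Otherwise $(\log n)^D\le2^{\sqrt{\log n}\,\log\log n}=O(n)$. Thus the number of profiles for a pair $(c,\theta)$ is

$$2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,n^{O(1)}.$$

The other parts of a label take $(L/\varepsilon)^{O(1)}$ values, and all numbers in a label have $(L/\varepsilon)^{O(1)}$ bits. A choice in Step 1 involves $O(w)$ labels and profiles and at most two counts. The stated bound follows. □

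**Theorem 4.1** *Let $\varphi$ be a loss function, let $0<\varepsilon\le1/2$ be rational, and put $\psi(t)=\varphi(t/(1+\varepsilon))$. In a network of treewidth at most $w$, where $w\ge1$, a plan and a flow $g$ with*

$$C_\psi(g)\le(1+\varepsilon)\,\mathrm{OPT}_\varphi$$

*can be computed in $2^{O(w\varepsilon^{-1}\log^2(1/\varepsilon))}L^{O(w)}$ time.*

**Proof.** Run Algorithm MINSUM with $\varepsilon'=1/\lceil16/\varepsilon\rceil$ in place of $\varepsilon$, so that $q=1+\varepsilon'$. Let $x$ consist of optimal solutions of (4.2) for the output labeling. By Lemmas 4.1 and 4.3,

$$\mathrm{val}(x)\le\frac{\mathrm{OPT}_\varphi}{1-\varepsilon'}\le(1+\varepsilon)\,\mathrm{OPT}_\varphi .$$

By Lemma 4.2, $x$ defines a flow $g$ in which the amount $x_{vj}$ arrives by time $q^4t_{j+1}=q^8t_{j-3}$. Since $q^8\le1+\varepsilon$, we have $C_\psi(g)\le\mathrm{val}(x)$. □

For $\varphi(t)=t^p$, the theorem gives $C_\varphi(g)\le(1+\varepsilon)^{p+1}\mathrm{OPT}_\varphi$. Rescaling $\varepsilon$ yields the following.

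**Corollary 4.4** *Let $\varphi(t)=t^p$ for a fixed integer $p\ge1$. On tree networks, and on networks of any fixed treewidth, the min-sum evacuation problem has a $(1+\varepsilon)$-approximation algorithm running in $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}L^{O(1)}$ time.*

## 5. Intractability on Tree Networks

Throughout this section, $\varphi(t)=t^p$ for a fixed integer $p\ge1$. The cost of a plan means the minimum cost of a flow for it. Our trees extend the subdivided stars used in [15]. The graph to be encoded now appears in the transit times: each of its edges becomes two supplies that may reach the same bottleneck at the same moment.

Let $H$ be a loopless multigraph with edges $e=1,\dots,m$ and vertex set

$$\{o\}\cup\{v_{ij}\mid1\le i\le r,\ 1\le j\le M\}.$$

Assume that no edge joins two vertices with the same first index. For $\xi\in\{0,\dots,M\}^r$, let $W_\xi=\{o\}\cup\{v_{ij}\mid j\le\xi_i\}$. Let $\mathrm{cut}(\xi)$ be the number of edges of $H$ with exactly one end in $W_\xi$.

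Given a positive integer $a$, we construct a tree network with unit capacities as follows.

- Take an edge $os_0$, and for each $i$ a path $o,v_{i1},\dots,v_{iM},s_i$, called a *leg*. The edges $v_{iM}s_i$ have transit time $1$, and the others have transit time $0$.
- For each edge $e$ of $H$, attach a new leaf to each of its two ends, by an edge of transit time $a_e=a+5e$. These leaves have supply $2$, and all other supplies are $0$.
- The given sinks are $s_0,\dots,s_r$.

Put

$$\gamma=pa^{p-1},\qquad\beta=\Bigl(1+\frac{5m+5}{a}\Bigr)^{p-1}-1.$$

**Lemma 5.1** *We have $\mathrm{OPT}_\varphi\le4m(a+5m+5)^p$. From a plan of cost at most $\mathrm{OPT}_\varphi+\Delta$, one can find in polynomial time a vector $\xi$ with*

$$\mathrm{cut}(\xi)\ge\max_{\xi'}\mathrm{cut}(\xi')-4\beta m-\frac{\Delta}{2\gamma}.$$

**Proof.** Fix a plan. A supply belonging to $e$ can begin to arrive at time $a_e$ if its sink is $s_0$, and at time $a_e+1$ otherwise. Let each supply arrive at rate $1$ as early as possible. If the two supplies of $e$ share a sink, let one follow the other.

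All arrivals for $e$ lie in $[a_e,a_e+5]$, so different edges do not interfere. These arrivals can be realized by waiting only at the leaves. Each sink has a single entering arc, of capacity $1$, so no flow for the plan delivers more by any time. This flow is therefore optimal for the plan, and the bound on $\mathrm{OPT}_\varphi$ follows.

If $\pi(o)\ne s_0$, change $\pi(o)$ to $s_0$. This moves some supplies from one sink to the previously unused sink $s_0$, and makes no arrival later. The plans with $\pi(o)=s_0$ correspond to the vectors $\xi$, where $W_\xi$ is the set of vertices of $H$ served by $s_0$. For such a plan, the arrivals for an edge $e$ are as follows.

| Ends of $e$ in $W_\xi$ | Arrival intervals, measured from $a_e$ | Total arrival time, measured from $a_e$ |
|---|---|---|
| two | $[0,4]$ | $8$ |
| one | $[0,2]$ and $[1,3]$ | $6$ |
| none | $[1,3]$ and $[1,3]$ | $8$ |

The last row uses the fact that the two ends lie on different legs.

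For $0\le y\le5$, we have $a_e^p+\gamma y\le(a_e+y)^p\le a_e^p+(1+\beta)\gamma y$. Hence the cost of the plan equals

$$4\sum_ea_e^p+\gamma\bigl(8m-2\,\mathrm{cut}(\xi)\bigr)$$

plus an error in $[0,8\beta\gamma m]$. Comparison with the plan of a maximum cut proves the lemma. □

The construction also covers free sinks. Set $k=r+1$, and give each $s_i$ the supply $B=2+8m(a+5m+5)^p$. If some $s_i$ is not a sink, then at least $B-1$ units arrive after time $1$, so the cost exceeds twice the optimum. Thus every plan within a factor $2$ of the optimum has exactly the sinks $s_0,\dots,s_r$. The costs of these plans are unchanged.

For the next theorem, we use Gap-ETH [7, 17] in the following form. There is a constant $\alpha_0>0$ such that no $2^{o(m)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha_0m$ clauses.

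**Theorem 5.1** *With given or free sinks, the min-sum evacuation problem is strongly NP-hard on trees of diameter four with unit capacities. Under Gap-ETH, it has no $(1+\varepsilon)$-approximation algorithm on these trees running in $2^{o(1/\varepsilon)}L^{O(1)}$ time.*

**Proof.** We reduce from the following NP-hard problem [10].

MAXIMUM CUT

*Input:* A loopless multigraph with $m$ edges and no isolated vertices.

*Find:* A vertex set that maximizes the number of edges with exactly one end in it.

Take $M=1$. Let $H$ consist of the input graph, placed on $v_{11},\dots,v_{r1}$, together with the isolated vertex $o$. The resulting tree has diameter four, and the vectors $\xi$ range over all cuts of the input graph.

Choose $a=O(m^2)$ so that $4\beta m<1$. By Lemma 5.1, an optimal plan gives a maximum cut. All numbers in the network are polynomially bounded integers, which proves strong NP-hardness.

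The standard gap-preserving reductions from MAX 3SAT to MAXIMUM CUT [19] have linear size. Under Gap-ETH, there is therefore a constant $\alpha\in(0,1)$ such that no $2^{o(m)}$-time algorithm finds a cut within $\alpha m$ of the maximum. This time choose $a=O(m)$ so that $\beta\le\alpha/8$. Then

$$\mathrm{OPT}_\varphi/\gamma\le4m(a+5m+5)(1+\beta)=O(m^2).$$

Hence we can choose $\varepsilon=\Theta(1/m)$ with $\varepsilon\,\mathrm{OPT}_\varphi/(2\gamma)\le\alpha m/2$. By Lemma 5.1, a $(1+\varepsilon)$-approximate plan gives a cut within $\alpha m$ of the maximum. An algorithm with the stated running time would find this cut in $2^{o(m)}$ time. □

A tree has only $n^{O(k)}$ plans. Under ETH, the exponent of this exhaustive search cannot be improved by more than a constant factor.

**Theorem 5.2** *Unless ETH fails, the min-sum evacuation problem on trees with unit capacities cannot be solved exactly in $F(k)L^{o(k)}$ time for any computable function $F$. This holds with given or free sinks.*

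**Proof.** We reduce from the following problem. Under ETH, it has no $F(r)M^{o(r)}$-time algorithm for any computable $F$ (see [6]).

CLIQUE

*Input:* A simple graph on $\{0,\dots,M\}$ and an integer $r$.

*Question:* Does the graph have $r$ pairwise adjacent vertices?

Let $g(j,j')=0$ if $j$ and $j'$ are adjacent, and let $g(j,j')=1$ otherwise. For $\lambda\in\{0,\dots,rM\}$, define

$$\Psi_\lambda(\xi)=\sum_{i<i'}g(\xi_i,\xi_{i'})+\Bigl(\sum_i\xi_i-\lambda\Bigr)^2 .$$

A clique of size $r$ exists if and only if $\min_\xi\Psi_\lambda(\xi)=0$ for some $\lambda$. We express each $\Psi_\lambda$ through a cut function.

Let $\chi_{ij}=1$ if $\xi_i\ge j$, and let $\chi_{ij}=0$ otherwise. By telescoping, $\Psi_\lambda$ is an affine function of the variables $\chi_{ij}$ plus $\sum_{i<i'}\sum_{j,j'}\omega_{jj'}\chi_{ij}\chi_{i'j'}$, where

$$\omega_{jj'}=2+g(j,j')-g(j-1,j')-g(j,j'-1)+g(j-1,j'-1)\in\{0,\dots,4\}.$$

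For $i<i'$, put $\omega_{jj'}$ parallel edges between $v_{ij}$ and $v_{i'j'}$. Each of them contributes $\chi_{ij}+\chi_{i'j'}-2\chi_{ij}\chi_{i'j'}$ to the cut. Therefore

$$\mathrm{cut}(\xi)+2\Psi_\lambda(\xi)=\text{constant}+\sum_{i,j}\alpha_{ij}\chi_{ij},$$

with polynomially bounded integers $\alpha_{ij}$.

To cancel the linear terms, add one more leg, and call its first vertex $\bar o$. If $\alpha_{ij}>0$, join $v_{ij}$ to $o$ by $\alpha_{ij}$ edges. If $\alpha_{ij}<0$, join $v_{ij}$ to $\bar o$ by $-\alpha_{ij}$ edges. Finally, join $o$ to $\bar o$ by more edges than all the others together.

Every maximum cut now separates $o$ from $\bar o$. On such cuts, the cut size is a constant minus $2\Psi_\lambda$. Choose a polynomially bounded $a$ with $4\beta m<1$. By Lemma 5.1, an optimal plan then gives a minimizer of $\Psi_\lambda$. Thus CLIQUE is decided by solving $rM+1$ evacuation instances of polynomial size, each with $k=r+2$. □

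## 6. Concluding Remarks

For confluent evacuation on trees, the completion time can be minimized in polynomial time [5, 15], whereas minimizing the total time is strongly NP-hard. The total time nevertheless has an efficient approximation scheme, for arbitrary capacities and any number of sinks. Under Gap-ETH, its dependence on $\varepsilon$ is optimal up to a factor $\log^2(1/\varepsilon)$ in the exponent.

We have not tried to optimize the polynomial factor, and we do not know whether the logarithmic gap can be closed. Restriction (\*) is essential to our definition of the time scale $\Theta_v$. It would be interesting to find a scheme on trees for the non-confluent minsum $k$-sink problem, which was solved on paths in [12].
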